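\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\tcbset{res/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,breakable}}
\tcolorboxenvironment{theorem}{res}
\tcolorboxenvironment{prop}{res}
\tcolorboxenvironment{lemma}{res}
\tcolorboxenvironment{cor}{res}
\tcolorboxenvironment{setting}{res}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
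\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbA}{\mathbb{A}}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\begin{document}

\title{A depth-dependent critical decay exponent\\ for full-batch Adam\\ in the training of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for the iterates of Adam in the training of deep neural networks usually assume that the iterates stay bounded. We determine how fast the learning rates have to decay for this assumption to be superfluous. Consider full-batch Adam with $\beta_1<\sqrt{\beta_2}$ and $\varepsilon>0$, learning rates between two positive multiples of $n^{-\nu}$ with $0<\nu\le1$, and the $L^2$-regularized mean squared error of a fully-connected softplus or GeLU network with $L\ge2$ affine layers. If $\nu>1-\frac1{2L-2}$, then Adam converges to a critical point for all data and all initial values, without any smallness condition on the learning rates. For this class of learning rates the exponent is exact whenever $L\ge3$, there are at least two outputs, the hidden layers are wide enough, and the inputs do not lie in a hyperplane. Namely, for every $\nu\le1-\frac1{2L-2}$ there is then a periodically modulated, non-monotone schedule under which the risk tends to infinity from an open set of initial values. Without regularization the corresponding exponent is $1-\frac1{2L-1}$. Above it the risk converges, the gradients tend to zero along a subsequence, and the iterates either converge or tend to infinity. At and below it, under the same additional assumptions, the gradients can stay bounded away from zero. Analogous results hold for RMSprop, Adamax, Nadam, and Nadamax.
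\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Deep neural networks (DNNs) are mostly trained by gradient descent (GD) methods which divide each coordinate of an averaged gradient by a measure of its recent size. Methods of this kind include
\begin{enumerate}
\item RMSprop \cite{Hinton},
\item Adam and Adamax \cite{KingmaBa}, and
\item Nadam and Nadamax \cite{Dozat}.
\end{enumerate}
Ibragimov \& Jentzen \cite{IJ} recently analyzed these and further methods within one framework, the unified gradient descent (UGD) method. For full-batch training with analytic activations and learning rates comparable to $n^{-\nu}$, $\nu\in(\frac34,1]$, they proved that each \emph{bounded} trajectory converges to a critical point. Boundedness cannot be read off from the data or the hyperparameters. It is not automatic even for a coercive risk, because Adam is not a descent method and the Hessian of the risk is unbounded. For the same reason Kranz et al.\ \cite{Kranz} left open whether their description of possibly unbounded gradient flows carries over to discrete methods.

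In this work we show that the answer depends on the depth of the network. There is an explicit exponent $\nu_*<1$, determined by the number of layers and by whether an $L^2$-penalty is present, above which no boundedness assumption is needed. For a large class of architectures and data, Adam can fail at and below $\nu_*$.

\subsection{Main result: The critical decay exponent for Adam}

We first fix the training problem.

\begin{setting}[DNN training]\label{set:dnn}
Let $L\ge2$ and $M,\ell_0,\dots,\ell_L\in\N$, let $(x_m,y_m)\in\R^{\ell_0}\times\R^{\ell_L}$, $1\le m\le M$, let $\lambda\ge0$, and let $\sigma\colon\R\to\R$ be analytic with $\sigma'$ and $\sigma''$ bounded. For $\theta=(W_l,b_l)_{l=1}^L\in\prod_{l=1}^L(\R^{\ell_l\times\ell_{l-1}}\times\R^{\ell_l})=\R^\fd$ let
\[
\cN^{1,\theta}(x)=W_1x+b_1,\qquad \cN^{l+1,\theta}(x)=W_{l+1}\,\sigma(\cN^{l,\theta}(x))+b_{l+1},
\]
where $\sigma$ acts componentwise, and let
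\[
\textstyle\cL(\theta)=\frac1M\sum_{m=1}^M\norm{\cN^{L,\theta}(x_m)-y_m}^2+\lambda\norm\theta^2 .
\]
Let $q=2L-3$ if $\lambda>0$, let $q=2L-2$ if $\lambda=0$, and let $\nu_*=\frac q{q+1}$.
\end{setting}

Let $\nu\in(0,1]$. We say that learning rates $(\gamma_n)_{n\in\N}$ are \emph{of order $\nu$} if
\[
\textstyle0<\inf_nn^\nu\gamma_n\le\sup_nn^\nu\gamma_n<\infty .
\]
This is the condition used in \cite[Corollary~1.2]{IJ}. We call them \emph{cyclical of order $\nu$} if $\gamma_n=\pi_n(n+n_0)^{-\nu}$ with $n_0\in\N$ and a positive periodic sequence $\pi$. We always write $t_n=\sum_{j=1}^n\gamma_j$ and $g_n=\nabla\cL(\Theta_{n-1})$.

Fix $\varepsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. This includes the default values $\beta_1=0.9$, $\beta_2=0.999$. The \emph{Adam process} with initial value $\Theta_0\in\R^\fd$ is given by $\m_0=\bbM_0=0$ and, in each coordinate $i$,
\begin{equation}\label{eq:adam}
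\begin{gathered}
\m_n^i=\beta_1\m_{n-1}^i+(1-\beta_1)g_n^i,\qquad \bbM_n^i=\beta_2\bbM_{n-1}^i+(1-\beta_2)(g_n^i)^2,\\
\Theta_n^i=\Theta_{n-1}^i-\gamma_n\,\frac{\m_n^i/(1-\beta_1^n)}{\varepsilon+[\bbM_n^i/(1-\beta_2^n)]^{1/2}} .
\end{gathered}
\end{equation}
The divergence statements, and only these, need the following additional assumptions:
\begin{equation}\label{eq:D}\tag{D}
\begin{gathered}
L\ge3,\qquad \ell_L\ge2,\qquad \min\{\ell_1,\dots,\ell_{L-1}\}\ge\ell_0+\ell_L+3,\\
x_1,\dots,x_M\text{ do not lie in an affine hyperplane of }\R^{\ell_0},\\
\abs{\sigma(z)-z}+\abs{\sigma'(z)-1}=O(e^{-z/2})\text{ as }z\to+\infty .
\end{gathered}
\end{equation}
The softplus activation $\ln(1+e^z)$ and the Gaussian error linear unit (GeLU) $z\Phi(z)$, where $\Phi$ is the standard normal distribution function, meet all requirements on $\sigma$. Setting~\ref{set:dnn} also covers $\tanh$ and the logistic function.

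\begin{theorem}[Regularized risk]\label{thm:reg}
Assume Setting~\ref{set:dnn} with $\lambda>0$, let $\nu\in(0,1]$, and let $\Theta$ denote the Adam process \eqref{eq:adam}.
\begin{enumerate}
\item Let $\nu>1-\frac1{2L-2}$. Then for all learning rates of order $\nu$ and every $\Theta_0\in\R^\fd$ there are $\vartheta\in\R^\fd$ and $C,\varrho>0$ such that $\nabla\cL(\vartheta)=0$ and, for all $n\in\N$,
\begin{equation}\label{eq:rate}
\abs{\cL(\Theta_n)-\cL(\vartheta)}+\norm{\Theta_n-\vartheta}^\varrho\le C/t_n .
\end{equation}
\item Let $\nu\le1-\frac1{2L-2}$ and assume \eqref{eq:D}. Then there are cyclical learning rates of order $\nu$ and a non-empty open set of initial values for each of which
\[
\textstyle\inf_nn^{\nu-1}\norm{\Theta_n}>0\qquad\text{and}\qquad\lim_{n\to\infty}\cL(\Theta_n)=\infty .
\]
\end{enumerate}
\end{theorem}

For $L=2,3,4,5$ the exponent equals $\frac12,\frac34,\frac56,\frac78$. So in the situation of Theorem~\ref{thm:reg} the boundedness hypothesis of \cite{IJ} is superfluous on the whole range $\nu\in(\frac34,1]$ if there are at most two hidden layers. From three hidden layers on it is needed on part of this range, and $\nu=1$ is the only exponent which is safe at every depth. The condition in item~(i) is equivalent to
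\[
\textstyle\sum_{n=1}^\infty\gamma_n^2\,t_n^{2L-4}<\infty,
\]
which for $L=2$ is the classical square summability condition.

In item~(ii) the labels are arbitrary, and one schedule serves the whole open set. Divergence therefore has positive probability under any initialization with a positive density. The proof also allows $\sup_n\gamma_n$ to be as small as we wish.

\subsection{Adam training DNNs without regularization}

Without a penalty even the gradient flow may tend to infinity \cite{Kranz}, so convergence of all trajectories cannot be expected. Recall that $c\in\R$ is a \emph{generalized critical value} of $\cL$ if there are $\theta_k\in\R^\fd$ with $\cL(\theta_k)\to c$ and $(1+\norm{\theta_k})\norm{\nabla\cL(\theta_k)}\to0$.

\begin{theorem}[Unregularized risk]\label{thm:unreg}
Assume Setting~\ref{set:dnn} with $\lambda=0$, let $\nu\in(0,1]$, and let $\Theta$ denote the Adam process \eqref{eq:adam}.
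\begin{enumerate}
\item Let $\nu>1-\frac1{2L-1}$. Then for all learning rates of order $\nu$ and every $\Theta_0\in\R^\fd$ the risk $\cL(\Theta_n)$ converges to a generalized critical value of $\cL$, and
\begin{equation}\label{eq:weak}
\textstyle\sum_{n=1}^\infty\gamma_n\min\{1,\norm{g_n}^2\}<\infty,\qquad\norm{\Theta_n}=o(\sqrt{t_n}).
\end{equation}
Moreover, either $\norm{\Theta_n}\to\infty$, or $\Theta_n$ converges to a critical point $\vartheta$ and \eqref{eq:rate} holds for some $C,\varrho>0$.
\item Let $\nu\le1-\frac1{2L-1}$ and assume \eqref{eq:D}. Then there are cyclical learning rates of order $\nu$ and a non-empty open set of initial values for each of which
\[
\textstyle\inf_n\norm{g_n}>0\qquad\text{and}\qquad\inf_nn^{\nu-1}\norm{\Theta_n}>0 .
\]
In particular, both statements in \eqref{eq:weak} fail. If $\nu<1-\frac1L$, then also $\cL(\Theta_n)\to\infty$.
\end{enumerate}
\end{theorem}

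A $C^1$-function on $\R^\fd$ which is definable in an o-minimal structure has finitely many generalized critical values \cite{DAcunto}. This applies to $\cL$ for the four activations named above (see \cite[Section~2]{Kranz}). For these, item~(i) leaves only finitely many possible limits of the risk, and it extends the dichotomy of \cite{Kranz} from gradient flows to Adam.

The two exponents have a simple explanation. In $n$ steps Adam can travel a distance of order $R=t_n$, and at this distance the curvature across a valley of the risk can be of order $R^{2L-2}$. Steps of length $\gamma_n$ across the valley thus create gradients of size $\gamma_nR^{2L-2}$. These can dominate the gradient of the penalty, which is of order $R$, when $\nu\le1-\frac1{2L-2}$. They can dominate $\varepsilon$ when $\nu\le1-\frac1{2L-1}$. The main work lies in showing that the resulting oscillation can be stable and can carry the iterates outwards forever.

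We point out what is not proved. The schedules in the divergence statements vary strongly within a period, and the initial values are far from the origin. We do not know the critical exponent for the smaller class of monotone schedules, nor for networks with one output or one hidden layer. For $\lambda=0$ the exponent is shown to be exact for \eqref{eq:weak}, but not for convergence of the risk or for the dichotomy. All results concern full-batch training.

\subsection{Literature overview}

\subsubsection*{Convergence and a priori bounds}

The closest work is \cite{IJ}. We adopt its UGD recursion, its class of learning rates, and the form \eqref{eq:rate} of its error bound. The passage from a descent inequality to convergence of the iterates by means of the {\L}ojasiewicz inequality \cite{Loj} is classical \cite{Absil,Attouch}, and it was applied to Adam-type methods by Barakat \& Bianchi \cite{BB20,BB21}. Our Subsections~\ref{sub:weak} and~\ref{sub:strong} follow this pattern. The additional difficulty there is that the preconditioners have no uniform lower bound.

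The results known to us which do without boundedness restrict the step sizes or the objective. Josz et al.\ \cite{Josz} treat the momentum method with sufficiently small steps on semialgebraic functions whose gradient trajectories are bounded. Bensaid et al.\ \cite{Bensaid} treat momentum and RMSprop with adaptively chosen or sufficiently small learning rates. Li et al.\ \cite{Li} assume that the Hessian is controlled by the gradient. A priori bounds for Adam on quadratic and strongly convex stochastic problems are given in \cite{DGJR,DDJ}. Possibly unbounded gradient flows in DNN training are described in \cite{Kranz}, and their directional convergence is proved in \cite{DJK}.

\subsubsection*{Non-convergence of Adam}

The counterexamples of Reddi et al.\ \cite{Reddi} and their refinements \cite{Zhang,Heilman} use losses which change from step to step. For a fixed objective, Adam with a constant learning rate has limit cycles \cite{Bock}, and a continuous-time version of AdamW has bounded non-convergent trajectories \cite{Wang}. For plain GD with diminishing steps, divergence on specially constructed objectives is shown in \cite{Patel}. In Theorem~\ref{thm:reg} the objective is a given coercive DNN risk, the gradients are exact, and the learning rates tend to zero. We are not aware of an earlier exact threshold in this situation.

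Our construction draws on some familiar ideas. Adam is closely related to sign descent \cite{Balles}, and in experiments it oscillates across sharp valleys \cite{Cohen}. Periodic schedules are used in practice \cite{Smith}, although with much milder variation than here. The mechanism which stabilizes our cycle is the sign feedback of sliding mode control \cite{Utkin}.

\subsection{Structure of this article}

Section~\ref{sec:conv} proves the convergence statements for all UGD methods with normalized steps; see Theorem~\ref{thm:conv}. Section~\ref{sec:div} proves the divergence statements for all methods which respond to a large, nearly constant gradient like sign descent; see Theorem~\ref{thm:div}. Section~\ref{sec:specific} checks that Adam and the other four optimizers belong to both classes.

\section{Convergence above the critical exponent}
\label{sec:conv}

The aim of this section is Theorem~\ref{thm:conv}. We first show that the curvature along the trajectory is $o(1/\gamma_n)$, without using any decrease of the risk. A Lyapunov function then becomes available, and weak and strong convergence follow from it. In this section $C$ denotes positive constants which may change from line to line and may depend on the trajectory, but not on $n$.

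\subsection{Normalized unified gradient descent (UGD) methods}

\begin{setting}[Normalized UGD method]\label{set:ugd}
Assume Setting~\ref{set:dnn}. Let $\nu\in(\nu_*,1]$, $K\ge1$, $\alpha\in(0,1)$, and $\Theta_0,\mu_0\in\R^\fd$. For $n\in\N$ let $K^{-1}\le n^\nu\gamma_n\le K$, $\alpha_n\in[0,\alpha]$, $\kappa_n\in[0,1]$, let $\bbA_n\in\R^{\fd\times\fd}$ be symmetric, and let
\[
\mu_n=\alpha_n\mu_{n-1}+(1-\alpha_n)g_n,\quad d_n=\kappa_n\mu_n+(1-\kappa_n)g_n,\quad\Theta_n=\Theta_{n-1}-\gamma_n\bbA_nd_n .
\]
With $G_n=\max_{1\le j\le n}\alpha^{n-j}\norm{g_j}$ assume, for all $n\in\N$ and $x\in\R^\fd$, that
\begin{equation}\label{eq:A}
\norm{\bbA_nd_n}\le K\qquad\text{and}\qquad\frac{\norm x^2}{K(1+G_n)}\le\spro{x,\bbA_nx}\le K\norm x^2 .
\end{equation}
\end{setting}

Compared with \cite{IJ}, the lower bound for $\bbA_n$ may degenerate when recent gradients are large, and in return the steps are required to be $O(\gamma_n)$. We write
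\[
\Delta_n=\Theta_n-\Theta_{n-1},\qquad e_n=\mu_n-g_n,\qquad\abs x_n^2=\spro{x,\bbA_nx}.
\]
Let $\Pi_n$ be the polygonal path through $\Theta_0,\dots,\Theta_n$, and let $\Lambda_n=1+\max_{\Pi_n}\norm{\nabla^2\cL}$. Since $d_n-g_n=\kappa_ne_n$ and $e_{n+1}=\alpha_{n+1}(e_n+g_n-g_{n+1})$, we have
\begin{equation}\label{eq:e}
\norm{d_n-g_n}\le\norm{e_n}\qquad\text{and}\qquad\norm{e_{n+1}}\le\alpha\norm{e_n}+\Lambda_n\norm{\Delta_n}.
\end{equation}

\subsection{A priori bounds}

\begin{lemma}[Growth of the Hessian]\label{lem:hess}
Assume Setting~\ref{set:dnn}. Then $\cL$ is analytic, $\nabla\cL$ grows at most polynomially, and there is $C>0$ such that for all $\theta\in\R^\fd$
\begin{equation}\label{eq:hess}
\norm{\nabla^2\cL(\theta)}\le C(1+\norm\theta)^{2L-3}\bigl(1+\norm\theta+\sqrt{\cL(\theta)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Sums, products, and compositions of analytic functions are analytic, and hence so is $\cL$. Fix $m$ and put $z_l(\theta)=\cN^{l,\theta}(x_m)$ and $R=1+\norm\theta$. The map $z_1$ is linear. Since $\sigma'$ and $\sigma''$ are bounded, the chain rule gives
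\begin{align*}
\norm{z_{l+1}}&\le CR(1+\norm{z_l}),\\
\norm{Dz_{l+1}}&\le C(1+\norm{z_l}+R\norm{Dz_l}),\\
\norm{D^2z_{l+1}}&\le C(\norm{Dz_l}+R\norm{Dz_l}^2+R\norm{D^2z_l}).
\end{align*}
By induction, $\norm{z_l}\le CR^l$, $\norm{Dz_l}\le CR^{l-1}$, and $\norm{D^2z_l}\le CR^{2l-3}$. In particular $\nabla\cL$ grows at most polynomially. The Hessian of $\norm{z_L-y_m}^2$ has norm at most $C(\norm{Dz_L}^2+\norm{z_L-y_m}\norm{D^2z_L})$, and $\norm{z_L-y_m}\le\sqrt{M\cL}$. This yields \eqref{eq:hess}.
\end{proof}

It is essential to keep $\sqrt\cL$ in \eqref{eq:hess}. Replacing it by its worst-case bound $C(1+\norm\theta)^L$ would lead to a larger exponent than $\nu_*$.

\begin{prop}[A priori bounds]\label{prop:apriori}
Assume Setting~\ref{set:ugd}. Then $\gamma_n\Lambda_n\to0$. If $\lambda>0$, then moreover $\sup_n\norm{\Theta_n}<\infty$.
\end{prop}

\begin{proof}
We have $t_n\le Cn^{1-\nu}(1+\ln n)$ and $q-(q+1)\nu<0$. Hence
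\begin{equation}\label{eq:sum}
\textstyle\gamma_nt_n^q\to0\qquad\text{and}\qquad\sum_n\gamma_n^2t_n^{q-1}<\infty .
\end{equation}
By \eqref{eq:A} we have $\norm{\Delta_n}\le K\gamma_n$, so $1+\norm\theta\le Ct_n$ on $\Pi_n$. For $j\le n$ we have $\Lambda_j\le\Lambda_n$ and $\gamma_j\le K^2(1+n-j)\gamma_n$. Iterating \eqref{eq:e} therefore gives $\norm{e_n}\le C\gamma_n\Lambda_n$. Since $\spro{d_n,\Delta_n}\le0$, it follows that
\[
\spro{g_n,\Delta_n}\le\norm{e_n}\norm{\Delta_n}\le C\gamma_n^2\Lambda_n .
\]
Let $Q_n=1+\max_{\Pi_n}\cL$. Taylor's formula on the segment from $\Theta_{n-1}$ to $\Theta_n$ now shows that
\begin{equation}\label{eq:Q}
Q_n\le Q_{n-1}+C\gamma_n^2\Lambda_n .
\end{equation}

Let $\lambda>0$, so that $q-1=2L-4$. On $\Pi_n$ we also have $1+\norm\theta\le C\sqrt{Q_n}$, and \eqref{eq:hess} gives $\Lambda_n\le Ct_n^{q-1}Q_n$. Thus $(1-C\gamma_n^2t_n^{q-1})Q_n\le Q_{n-1}$. By \eqref{eq:sum} the sequence $Q_n$ is bounded, and hence so are $\Theta_n$ and $\Lambda_n$.

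Let $\lambda=0$, so that $q-1=2L-3$. Put $S_n=(Q_n+t_n^2)^{1/2}$. By \eqref{eq:hess} we have $\Lambda_n\le Ct_n^{q-1}S_n$, and \eqref{eq:Q} gives $S_n^2-S_{n-1}^2\le C\gamma_n^2t_n^{q-1}S_n+2\gamma_nt_n$. Dividing by $S_n+S_{n-1}\ge S_n\ge t_n$ we obtain
\[
S_n-S_{n-1}\le C\gamma_n^2t_n^{q-1}+2\gamma_n .
\]
By \eqref{eq:sum} this implies $S_n\le Ct_n$, and therefore $\gamma_n\Lambda_n\le C\gamma_nt_n^q\to0$.
\end{proof}

\subsection{Weak convergence}
\label{sub:weak}

Let $\bar\gamma_n=Kn^{-\nu}$, so that $\gamma_n\le\bar\gamma_n\le K^2\gamma_n$. We use the Lyapunov function
\[
V_n=\cL(\Theta_n)+K(1-\alpha)^{-1}\bar\gamma_{n+1}\norm{e_{n+1}}^2 .
\]

\begin{prop}[Weak convergence]\label{prop:weak}
Assume Setting~\ref{set:ugd}. Then for all sufficiently large $n$
\begin{equation}\label{eq:descent}
V_{n-1}-V_n\ge\frac{\gamma_n}2\bigl(\abs{g_n}_n^2+\norm{e_n}^2\bigr)+\frac{\norm{\Delta_n}^2}{4K\gamma_n}.
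\end{equation}
The limit $c=\lim_nV_n$ exists and is a generalized critical value of $\cL$. For large $n$ we have $\abs{\cL(\Theta_n)-c}\le C(V_n-c)$. Moreover, \eqref{eq:weak} holds.
\end{prop}

\begin{proof}
By \eqref{eq:A} we have $\norm{\Delta_n}^2\le K\gamma_n^2\abs{d_n}_n^2$. Hence
\[
2\spro{g_n,\Delta_n}=-\gamma_n\bigl(\abs{g_n}_n^2+\abs{d_n}_n^2-\abs{d_n-g_n}_n^2\bigr)\le-\gamma_n\abs{g_n}_n^2-\frac{\norm{\Delta_n}^2}{K\gamma_n}+K\bar\gamma_n\norm{e_n}^2 .
\]
By \eqref{eq:e} and convexity, $\norm{e_{n+1}}^2\le\alpha\norm{e_n}^2+(1-\alpha)^{-1}\Lambda_n^2\norm{\Delta_n}^2$. Together with Taylor's formula and $\bar\gamma_{n+1}\le\bar\gamma_n$ we get
\[
V_{n-1}-V_n\ge\frac{\gamma_n}2\abs{g_n}_n^2+\frac{K\bar\gamma_n}2\norm{e_n}^2+\frac{\norm{\Delta_n}^2}{\gamma_n}\Bigl[\frac1{2K}-\frac{\gamma_n\Lambda_n}2-\frac{K^3(\gamma_n\Lambda_n)^2}{(1-\alpha)^2}\Bigr].
\]
Proposition~\ref{prop:apriori} now gives \eqref{eq:descent}. As $V_n\ge0$, the limit $c$ exists and the right-hand side of \eqref{eq:descent} is summable. For large $n$,
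\[
0\le V_n-\cL(\Theta_n)\le C\gamma_{n+1}\norm{e_{n+1}}^2\le C(V_n-V_{n+1})\le C(V_n-c),
\]
which proves the bound for $\abs{\cL(\Theta_n)-c}$. For $k<n$ the Cauchy--Schwarz inequality gives $\norm{\Theta_n-\Theta_k}^2\le t_n\sum_{j>k}\norm{\Delta_j}^2/\gamma_j$. Since $t_n\to\infty$, this shows $\norm{\Theta_n}=o(\sqrt{t_n})$.

We turn to the gradients. If $G_n\le1$, then $\norm{g_n}^2\le2K\abs{g_n}_n^2$. If $G_n>1$, choose $j\le n$ with $G_n=\alpha^{n-j}\norm{g_j}$. From $G_n\ge\alpha^{n-j}G_j$ we get $G_j=\norm{g_j}>\alpha^{j-n}\ge1$, and so $2K\abs{g_j}_j^2\ge\norm{g_j}>\alpha^{j-n}$. As $\gamma_n\le K^2\gamma_j$, in both cases
\[
\textstyle\gamma_n\min\{1,\norm{g_n}^2\}\le2K^3\sum_{j=1}^n\alpha^{n-j}\gamma_j\abs{g_j}_j^2 .
\]
The right-hand side is summable in $n$, which completes the proof of \eqref{eq:weak}. Finally, $\sum_n\gamma_n/t_n=\infty$, so \eqref{eq:weak} forces $t_n\norm{g_n}^2\to0$ along a subsequence. Along it $(1+\norm{\Theta_{n-1}})\norm{g_n}\to0$. Thus $c$ is a generalized critical value.
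\end{proof}

\subsection{Strong convergence}
\label{sub:strong}

We recall the {\L}ojasiewicz inequality \cite{Loj}. If $\cL$ is analytic and $\vartheta\in\R^\fd$, then there are an open ball $\mathcal B$ centered at $\vartheta$, an exponent $a\in[\frac12,1)$, and $C>0$ such that $\abs{\cL(\theta)-\cL(\vartheta)}^a\le C\norm{\nabla\cL(\theta)}$ for all $\theta\in\mathcal B$.

\begin{theorem}[Convergence of normalized UGD methods]\label{thm:conv}
Assume Setting~\ref{set:ugd}. Then $\cL(\Theta_n)$ converges to a generalized critical value of $\cL$ and \eqref{eq:weak} holds. Either $\norm{\Theta_n}\to\infty$, or $\Theta_n$ converges to a critical point $\vartheta$ and \eqref{eq:rate} holds for some $C,\varrho>0$. If $\lambda>0$, then the second alternative occurs.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:apriori} and~\ref{prop:weak} it remains to prove the second alternative when $(\Theta_n)$ has an accumulation point $\vartheta$. Then $\cL(\vartheta)=c$. Take $\mathcal B$ and $a$ as above and put $E_n=V_n-c$. For large $n$ this sequence is non-increasing, and it tends to $0$.

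Let $n$ be large with $\Theta_{n-1}\in\mathcal B$. For $j\le n$ we have $\norm{\Theta_{j-1}}\le C+K^2(n-j)$. Since $\nabla\cL$ grows at most polynomially, $G_n\le C$, and so $\norm{g_n}^2\le C\abs{g_n}_n^2$. Because $\gamma_n\norm{e_n}^2\to0$ and $2a\ge1$,
\[
E_{n-1}^{2a}\le C\abs{\cL(\Theta_{n-1})-c}^{2a}+C(\gamma_n\norm{e_n}^2)^{2a}\le C(\norm{g_n}^2+\norm{e_n}^2).
\]
Hence \eqref{eq:descent} gives
\begin{equation}\label{eq:KL}
C(E_{n-1}-E_n)\ge\gamma_nE_{n-1}^{2a}+\norm{\Delta_n}^2/\gamma_n\ge2E_{n-1}^a\norm{\Delta_n}.
\end{equation}
By concavity of $x\mapsto x^{1-a}$ we obtain $\norm{\Delta_n}\le C(E_{n-1}^{1-a}-E_n^{1-a})$. This also holds if $E_{n-1}=0$, because then $\Delta_n=0$ by \eqref{eq:KL}.

With this constant $C$, choose a large $k$ such that $\norm{\Theta_k-\vartheta}+CE_k^{1-a}$ is smaller than the radius of $\mathcal B$. By induction and telescoping, $\Theta_n\in\mathcal B$ for all $n\ge k$, and $\sum_{j>n}\norm{\Delta_j}\le CE_n^{1-a}$ for these $n$. Thus $\Theta_n\to\vartheta$ and $\norm{\Theta_n-\vartheta}\le CE_n^{1-a}$. By \eqref{eq:weak} we have $\nabla\cL(\vartheta)=0$.

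For large $n$ we have $E_{n-1}\le1$, so \eqref{eq:KL} gives $C(E_{n-1}-E_n)\ge\gamma_nE_{n-1}E_n$. As long as $E_n>0$, this means $E_n^{-1}-E_{n-1}^{-1}\ge\gamma_n/C$. Hence $E_n\le C/t_n$, and \eqref{eq:rate} follows with $\varrho=1/(1-a)$.
\end{proof}

\section{Divergence at and below the critical exponent}
\label{sec:div}

The aim of this section is Theorem~\ref{thm:div}. Throughout we assume Setting~\ref{set:dnn} and \eqref{eq:D}. Where all pre-activations are large and positive, the network is almost linear. In Subsection~\ref{sub:ray} we find a ray of weights on which the linear network vanishes. In Subsection~\ref{sub:cycle} we construct a stable cycle of sign descent across this ray. The cycle has zero net displacement, but its steps span the space of weights. A small change of the step lengths therefore produces a drift along the ray, and in Subsection~\ref{sub:drift} we show that the optimizer follows this drift forever.

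\subsection{Sign-like optimization methods}

\begin{definition}[Sign-like methods]\label{def:sign}
Consider a method $\Theta_n=\Theta_{n-1}-\gamma_nu_n$ in which $u_n$ is a function of $n$ and $g_1,\dots,g_n$. We call it sign-like if there are $C_0\ge1$ and $\varkappa>1$ such that the following holds uniformly over all sequences $(g_j)$ and all coordinates $i$.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $\abs{u_n^i}\le C_0$ for all $n$.
\item For all $A,\eta'>0$ there is $N_0\in\N$ such that $\abs{u_n^i-\sign x}\le\eta'$ whenever $n\ge N_0$, $\abs x\ge N_0$,
\[
\abs{g_j^i-x}\le\abs x/N_0\ \text{ for }n-N_0<j\le n,\qquad\abs{g_j^i}\le A\varkappa^{n-j}\abs x\ \text{ for }j\le n .
\]
\end{enumerate}
\end{definition}

\subsection{A ray on which the linear network vanishes}
\label{sub:ray}

Let $\cH$ be the space of real affine functions on $\R^{\ell_0}$, with $\spro{h,h'}=\frac1M\sum_mh(x_m)h'(x_m)$. By \eqref{eq:D} this is an inner product. Let $\cE=\R^{\ell_L}\otimes\cH$ be the space of affine maps from $\R^{\ell_0}$ to $\R^{\ell_L}$, with $\spro{\delta\otimes h,\delta'\otimes h'}=\spro{\delta,\delta'}\spro{h,h'}$.

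From now on we regard $b_1$ as an additional column of $W_1$, and we write $\theta=(w,b)$ with $w=(W_1,\dots,W_L)\in\R^I$ and $b=(b_2,\dots,b_L)$. Here $I$ is the set of triples $(l,j,k)$ which index the entries $(W_l)_{jk}$. The \emph{linear network} is the network with $\sigma$ replaced by the identity. For $b=0$ it realizes the map
\[
F(w)=\bigl[x\mapsto W_L\cdots W_1\tbinom x1\bigr]\in\cE .
\]

Let $h^0_1,\dots,h^0_{\ell_0+1}$ be the basis of $\cH$ formed by the coordinate functions and the constant $1$. Let $\delta^L_1,\dots,\delta^L_{\ell_L}$ be the standard basis of $\R^{\ell_L}$. A \emph{configuration} assigns a pair $(\delta^l_j,h^l_j)\in\R^{\ell_L}\times\cH$ to each hidden neuron $(l,j)$, where $1\le l<L$ and $1\le j\le\ell_l$, such that in each hidden layer any $\ell_0+1$ of the $h^l_j$ are linearly independent and
\begin{equation}\label{eq:conf}
\textstyle\sum_{j=1}^{\ell_l}\delta^l_j\otimes h^l_j=0 .
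\end{equation}
We will realize $h^l_j$ as the function computed by the neuron $(l,j)$ and $\delta^l_j$ as its influence on the output. Put
\[
\bar J_{(l,j,k)}=\delta^l_j\otimes h^{l-1}_k,\qquad i_0=(2,1,1),\qquad i_1=(2,2,2),\qquad X=\bar J_{i_0},\qquad Z=\bar J_{i_1}.
\]
Since $L\ge3$, both $i_0$ and $i_1$ connect two hidden neurons.

\begin{lemma}[A separating configuration]\label{lem:conf}
There is a configuration such that
\begin{enumerate}
\item $h^l_j(x_m)>0$ for all hidden neurons $(l,j)$ and all $m$,
\item $\spro{\bar J_i,X}\ne0$ for all $i\in I$, $\spro{Z,X}>0$, and the numbers $\tau_i=\spro{\bar J_i,Z}/\spro{\bar J_i,X}$ satisfy $\tau_i<\tau_{i_1}$ for all $i\ne i_1$,
\item the numbers $\tau_i$, $i\in I$, are pairwise distinct, and
\item $\delta^l_2,\dots,\delta^l_{\ell_L+1}$ is a basis of $\R^{\ell_L}$ for every hidden layer $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\tau_{(l,j,k)}=\varphi(\delta^l_j)\,\psi(h^{l-1}_k)$, where
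\[
\varphi(\delta)=\spro{\delta,\delta^2_2}/\spro{\delta,\delta^2_1},\qquad\psi(h)=\spro{h,h^1_2}/\spro{h,h^1_1}.
\]

\emph{Step 1: Parametrization.} Given the $h^l_j$, any $\ell_l-\ell_0-1\ge\ell_L+2\ge4$ of the vectors $\delta^l_j$ in layer $l$ can be prescribed, and \eqref{eq:conf} then determines the others as rational functions. We take all $h^l_j$ and the first $\ell_l-\ell_0-1$ vectors $\delta^l_j$ of each hidden layer as free parameters. They range over a dense open subset of a Euclidean space. Consider a non-zero polynomial in the vectors $\delta^l_j$, $h^l_j$ of the hidden neurons, regarded as independent variables, which involves at most $\ell_L+2$ of the $\delta^l_j$. Since these can be prescribed, it does not vanish at all configurations. It is a rational function of the free parameters, and so it is non-zero on a dense open set of configurations.

\emph{Step 2: Items \textup{(iii)} and \textup{(iv)} hold on a dense open set.} For item~(iv) apply Step~1 to the determinants. For item~(iii) apply it to the non-zero polynomials $\spro{\bar J_i,X}$ and to
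\[
\spro{\bar J_i,Z}\spro{\bar J_{i'},X}-\spro{\bar J_{i'},Z}\spro{\bar J_i,X},\qquad i\ne i' .
\]
The latter involve at most four of the $\delta^l_j$, and we have to check that they are not zero. Write $\bar J_i=\delta\otimes h$ and $\bar J_{i'}=\delta'\otimes h'$, and suppose that $\varphi(\delta)/\varphi(\delta')=\psi(h')/\psi(h)$ identically. The two sides depend on disjoint sets of variables, so both are constant. The substitution $\delta^2_2=\delta^2_1$ shows that the constant is $1$. Thus
\[
\spro{\delta,\delta^2_2}\spro{\delta',\delta^2_1}=\spro{\delta,\delta^2_1}\spro{\delta',\delta^2_2}\qquad\text{and}\qquad\spro{h,h^1_2}\spro{h',h^1_1}=\spro{h,h^1_1}\spro{h',h^1_2}
\]
identically. As $i\ne i'$, the vectors $\delta,\delta'$ carry different indices, or $h,h'$ do. In the first case, since $\ell_L\ge2$, we can choose the variables so that $\{\delta,\delta'\}=\{\delta^2_1,\delta^2_2\}$ is a linearly independent pair. The first identity then contradicts the strict Cauchy--Schwarz inequality. The second case is the same, because $\dim\cH\ge2$.

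\emph{Step 3: Items \textup{(i)} and \textup{(ii)} hold on a non-empty open set.} These conditions are open, so one example suffices. Choose linearly independent $h^1_1,h^1_2$ which are positive on the data and satisfy $\spro{h^0_k,h^1_1}\ne0$ for all $k$. By the Cauchy--Schwarz inequality, $0<\psi(h^1_1)<\psi(h^1_2)$. Choose all other hidden $h^l_j$ in general position and so close to $h^1_1$ that item~(i) holds and $\psi(h^1_k)<\psi(h^1_2)$ for all $k\ne2$.

Next choose $\delta^2_1$ without zero coordinates and a non-zero $\delta^2_2$ orthogonal to it. Choose the remaining free vectors so that $\spro{\delta^l_j,\delta^2_1}\ne0$ for all $(l,j)\ne(2,2)$. This is possible because, by Step~1, each of these products is an affine function of the remaining free vectors which does not vanish identically. Finally replace $\delta^2_2$ by $\delta^2_2+s\delta^2_1$ and keep the other free parameters fixed. As $s\downarrow0$ we have $\varphi(\delta^2_2)\to+\infty$, while all other $\varphi(\delta^l_j)$ stay bounded. So item~(ii) holds for small $s>0$.

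The sets from Steps~2 and~3 intersect, which proves the lemma.
\end{proof}

\subsection{A stable cycle for sign descent}
\label{sub:cycle}

If $J$ is a linear map with columns $J_i$, then sign descent for $w\mapsto\norm{Jw}^2$ moves the residual $r=Jw$ by a multiple of $-J(\sign\spro{J_i,r})_{i}$. Item~(iii) below says that a certain cycle of such steps persists under small errors. We use the convention $\sign0=0$ and denote the standard basis of $\R^I$ by $(\mathbf e_i)$.

\begin{prop}[A stable spanning cycle]\label{prop:cycle}
Let $C_0\ge1$. There are $w_*\in\R^I$, a set $B\subsetneq I$, a number $P\in\N$, step lengths $c_1,\dots,c_P>0$, vectors $s_1,\dots,s_P\in\{-1,0,1\}^I$, a point $r_*\in\cE$, and $\rho,\eta>0$ with the following properties, where $J=DF(w_*)$ and $J_i=J\mathbf e_i$.
\begin{enumerate}
\item $F(w_*)=0$, all hidden pre-activations of the linear network with parameters $(w_*,0)$ are positive on the data, and $(J_i)_{i\in B}$ is a basis of $\cE$.
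\item $\sum_{p=1}^Pc_ps_p=0$, and $s_1,\dots,s_P$ span $\R^I$.
\item Let $r_1,\dots,r_{P+1}\in\cE$ and $v_1,\dots,v_P\in[-C_0,C_0]^I$. Assume $\norm{r_1-r_*}\le\rho$ and, for all $p\le P$ and $i\in I$,
\begin{gather}
\norm{r_{p+1}-r_p+c_pJv_p}\le\eta,\label{eq:run1}\\
\abs{v_p^i-\sign\spro{J_i,r_p}}\le\eta\quad\text{whenever}\quad\abs{\spro{J_i,r_p}}\ge\eta .\label{eq:run2}
\end{gather}
Then $\norm{r_{P+1}-r_*}\le\rho$, and $s_p^i\spro{J_i,r_p}\ge\eta$ for all $p\le P$ and $i\notin B$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix a configuration as in Lemma~\ref{lem:conf}. The symbols $\bar J_i$, $X$, $Z$, $\tau_i$ always refer to it. Let $S$ be large. In this proof the constants $C$ and the implied constants do not depend on $S$.

\emph{Step 1: The weights.} Multiply $h^1_1$ and $\delta^2_1$ by $S$, and divide $\delta^1_1$ and $h^2_1$ by $S$. This preserves \eqref{eq:conf}. For the rescaled configuration let $\mathsf H_l$ be the matrix whose rows are the coefficient vectors of the $h^l_j$, and let $\mathsf D_l$ be the matrix with columns $\delta^l_j$. Then $\mathsf D_l\mathsf H_l=0$, the matrix $\mathsf H_l$ has a left inverse $\mathsf H_l^+$, and $\mathsf D_l$ has a right inverse $\mathsf D_l^+$. Define $w_*$ by
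\[
W_1=\mathsf H_1,\qquad W_{l+1}=\mathsf H_{l+1}\mathsf H_l^++\mathsf D_{l+1}^+\mathsf D_l\quad(1\le l\le L-2),\qquad W_L=\mathsf D_{L-1}.
\]
For $1\le l\le L-2$ we have $W_{l+1}\mathsf H_l=\mathsf H_{l+1}$ and $\mathsf D_{l+1}W_{l+1}=\mathsf D_l$. Hence $W_l\cdots W_1=\mathsf H_l$ and $W_L\cdots W_{l+1}=\mathsf D_l$ for all hidden layers. It follows that $F(w_*)=0$, that the hidden pre-activations are positive on the data, and that
\begin{equation}\label{eq:rows}
J_{i_0}=S^2X,\qquad J_{i_1}=Z,\qquad J_i\in\{S^{-1}\bar J_i,\bar J_i,S\bar J_i\}\quad\text{for }i\ne i_0 .
\end{equation}
Let $B=\{(1,j,k)\in I\colon2\le j\le\ell_L+1\}$. For $i\in B$ we have $J_i=\bar J_i$, and these vectors form a basis of $\cE$ by Lemma~\ref{lem:conf}(iv). This proves item~(i).

\emph{Step 2: The cycle.} Consider the line $\xi\mapsto\xi X-Z$ in $\cE$. We have $\spro{\bar J_i,\xi X-Z}=\spro{\bar J_i,X}(\xi-\tau_i)$. So the sign vector at the point $\xi X-Z$ is
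\[
s(\xi)=\bigl(\bar s^{\,i}\sign(\xi-\tau_i)\bigr)_{i\in I},\qquad\text{where }\bar s^{\,i}=\sign\spro{\bar J_i,X},\quad\bar s^{\,i_0}=\bar s^{\,i_1}=1 .
\]
Let $\Xi$ consist of the numbers $\tau_i$, $i\in B$, and of one point from each component of $\R\setminus\{\tau_i\colon i\in I\}$. Then $\tau_{i_0}\notin\Xi$. Let $T\in\Xi$ be the point in the component above $\tau_{i_1}$, and let $T'\in\Xi$ be the point in the component immediately below $\tau_{i_1}$. Then $T'>\tau_{i_0}$ and $s(T')=\bar s-2\mathbf e_{i_1}$.

List the points of $\Xi$ above $\tau_{i_0}$ in decreasing order, then those below $\tau_{i_0}$ in increasing order, and then $T'$ once more. This gives a sequence $\xi_1=T,\xi_2,\dots,\xi_{P_0}=T'$ with
\begin{equation}\label{eq:order}
\sign(\xi_p-\xi_{p+1})=\sign(\xi_p-\tau_{i_0})\qquad\text{for }p<P_0 .
\end{equation}
Let $P=2(P_0+1)$. Define the first half of the cycle by
\begin{align*}
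s_p&=s(\xi_p),&c_p&=S^{-2}\abs{\xi_p-\xi_{p+1}}\qquad(p<P_0),\\
s_{P_0}&=\bar s-2\mathbf e_{i_1},&c_{P_0}&=1,\\
s_{P_0+1}&=-\bar s,&c_{P_0+1}&=1-S^{-2}(T+T'),
\end{align*}
and the second half by $s_{p+P/2}=-s_p$ and $c_{p+P/2}=c_p$. Then $\sum_pc_ps_p=0$. Since the $\tau_i$ are distinct, the sign vectors of the two components adjacent to $\tau_i$ differ by $\pm2\mathbf e_i$. This proves item~(ii).

Put $r_*=TX-Z$ and $\bar r_p=r_*-\sum_{p'<p}c_{p'}Js_{p'}$, so that $\bar r_{P+1}=\bar r_1=r_*$. By \eqref{eq:rows} and \eqref{eq:order},
\begin{align*}
c_pJs_p&=(\xi_p-\xi_{p+1})X+O(S^{-1})\qquad(p<P_0),\\
c_{P_0}Js_{P_0}&=S^2X+O(S),\\
c_{P_0}Js_{P_0}+c_{P_0+1}Js_{P_0+1}&=(T+T')X-2Z+O(S^{-1}).
\end{align*}
Therefore
\begin{equation}\label{eq:nominal}
\begin{gathered}
\bar r_p=\xi_pX-Z+O(S^{-1})\quad(p\le P_0),\qquad\bar r_{P_0+1}=-S^2X+O(S),\\
\bar r_{p+P/2}=-\bar r_p+O(S^{-1})\quad(p\le P/2).
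\end{gathered}
\end{equation}

\emph{Step 3: Stability.} Call $p$ a \emph{stop} if $s_p$ has a zero entry. At a stop there is exactly one such entry, and its index $i(p)$ belongs to $B$. Moreover $\spro{J_{i(p)},\bar r_p}=O(S^{-1})$, and $S^2c_p$ is a positive number independent of $S$. Every element of $B$ occurs as $i(p)$ for some stop.

By \eqref{eq:rows} and \eqref{eq:nominal} there is $\rho>0$, independent of $S$, such that for large $S$
\begin{equation}\label{eq:margin}
s_p^i\spro{J_i,r}\ge(CS)^{-1}\qquad\text{whenever }s_p^i\ne0\text{ and }\norm{r-\bar r_p}\le2\rho .
\end{equation}
Let $\eta=S^{-5}$, take $r_p$ and $v_p$ as in item~(iii), and put $z_p=r_p-\bar r_p$. Suppose that $\norm{z_p}\le2\rho$. By \eqref{eq:margin} and \eqref{eq:run2} we have $\abs{v_p^i-s_p^i}\le\eta$ whenever $s_p^i\ne0$. Since $c_p\norm J=O(S^2)$, \eqref{eq:run1} gives
\begin{equation}\label{eq:z}
z_{p+1}=\begin{cases}z_p-c_pv_p^{i(p)}J_{i(p)}+O(S^{-3})&\text{if $p$ is a stop},\\ z_p+O(S^{-3})&\text{otherwise}.\end{cases}
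\end{equation}
In both cases $z_{p+1}=z_p+O(S^{-2})$. By induction, for large $S$ we have $z_p=z_1+O(S^{-2})$ and $\norm{z_p}\le2\rho$ for all $p$. The last assertion of item~(iii) now follows from \eqref{eq:margin}.

At a stop, $\spro{J_{i(p)},r_p}=\spro{J_{i(p)},z_1}+O(S^{-1})$. Using \eqref{eq:run2} if $\abs{\spro{J_{i(p)},r_p}}\ge\eta$, and $\abs{v_p^{i(p)}}\le C_0$ otherwise, we get
\[
v_p^{i(p)}\spro{J_{i(p)},z_1}\ge\abs{\spro{J_{i(p)},z_1}}-CS^{-1}.
\]
The basis $(J_i)_{i\in B}$ does not depend on $S$. Summing \eqref{eq:z} and expanding the square we therefore obtain
\begin{align*}
\norm{z_{P+1}}^2&\le\norm{z_1}^2-2\sum_{p\text{ stop}}c_p\abs{\spro{J_{i(p)},z_1}}+CS^{-3}\\
&\le\norm{z_1}^2-C^{-1}S^{-2}\norm{z_1}+CS^{-3}.
\end{align*}
For large $S$ the right-hand side is at most $\rho^2$, both for $\norm{z_1}\le\rho/2$ and for $\rho/2\le\norm{z_1}\le\rho$. Fixing such an $S$ proves item~(iii).
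\end{proof}

\subsection{Divergence of sign-like methods in the training of DNNs}
\label{sub:drift}

\begin{theorem}[Divergence of sign-like methods]\label{thm:div}
Assume Setting~\ref{set:dnn} and \eqref{eq:D}, let $\nu\in(0,\nu_*]$, and consider a sign-like method. Then there are cyclical learning rates of order $\nu$, a non-empty open set $\mathcal O\subseteq\R^\fd$, and $c>0$ such that for all $\Theta_0\in\mathcal O$ and $n\in\N$
\[
\norm{\Theta_n}\ge cn^{1-\nu},\qquad\norm{g_n}\ge cn^{2L-2-(2L-1)\nu},\qquad\cL(\Theta_n)\ge cn^{2(L-1-L\nu)}-1 .
\]
The learning rates can be chosen with $\sup_n\gamma_n$ below any given positive number.
\end{theorem}

\begin{proof}
\emph{Step 1: The learning rates.} Apply Proposition~\ref{prop:cycle} with the constant $C_0$ from (S1). By its item~(ii) there are $a_1,\dots,a_P\in\R$ with $\sum_pa_ps_p=-w_*$. Let $\zeta,\chi\in(0,1)$ be small, and in particular let $c_p+\zeta a_p>0$ for all $p$. Let $N,n_0\in\N$ and $\Gamma\ge1$ be large.

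Divide the steps into \emph{blocks} of $N$ steps and the blocks into \emph{cycles} of $P$ blocks. Cycle $k=0,1,2,\dots$ consists of the steps $n$ with $kNP<n\le(k+1)NP$. Put
\[
\gamma_n=\Gamma(n+n_0)^{-\nu}\cdot\begin{cases}c_p+\zeta a_p&\text{if $n$ is the last step of the $p$-th block of a cycle},\\ N^{-2}&\text{otherwise}.\end{cases}
\]
These learning rates are cyclical of order $\nu$. The short steps give the method time to forget earlier gradients. The scales of the steps, the weights, and the gradients in cycle $k$ will be
\[
\textstyle\omega_k=\Gamma(kNP+n_0)^{-\nu},\qquad R_k=n_0\omega_0+\zeta\sum_{j<k}\omega_j,\qquad U_k=2\omega_kR_k^{2L-2}.
\]

In Steps~1 to~5 the constants $C$ do not depend on $\zeta,\chi,N,n_0,\Gamma,k$. By $o(1)$ we denote quantities which are bounded, uniformly in $k$ and in the trajectory, by a number that tends to zero when $\zeta,\chi$ are fixed, first $\min\{\Gamma,n_0\}\to\infty$, and then $N\to\infty$. Accordingly we choose first $\zeta$ and $\chi$, then $N$, and finally $\Gamma$ and $n_0$.

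We have $R_k\ge\Gamma$ and
\begin{equation}\label{eq:R}
R_k\ge(n_0+\zeta k)\,\omega_k\ge\frac{\zeta\Gamma}{NP}(kNP+n_0)^{1-\nu}.
\end{equation}
The assumption $\nu\le\nu_*$ means $q(1-\nu)\ge\nu$, and so $\omega_kR_k^q\ge(\zeta/(NP))^q\,\Gamma^{q+1}$. In view of the definition of $q$ we get
\begin{equation}\label{eq:small}
\frac1{R_k}+\frac{\omega_k}{R_k}+\frac{1+\lambda R_k}{U_k}+\Bigl(\frac{\omega_k}{\omega_{k+1}}-1\Bigr)+\Bigl(\frac{R_{k+1}}{R_k}-1\Bigr)=o(1).
\end{equation}
By (S1) the steps of cycle $k$ have total length at most $C_1\omega_k$, where $C_1$ is a constant of the same kind as $C$. The short steps among them have total length $o(1)\omega_k$.

\emph{Step 2: The induction hypothesis.} Let $Y\in\cE$ be the least squares affine fit of the data, and let $\Psi(\theta)\in\cE$ be the realization of the linear network minus $Y$. Then $\Psi(w,0)=F(w)-Y$, the polynomial $F$ is homogeneous of degree $L$, and $\Psi(w,b)-F(w)$ is a polynomial of degree at most $L-1$. The risk of the linear network equals $\norm{\Psi(\theta)}^2+\lambda\norm\theta^2$ plus a non-negative constant.

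We claim that for all $k$ the iterate $\Theta_{kNP}=(w_{(k)},b_{(k)})$ satisfies
\begin{gather}
\norm[\big]{\Psi(\Theta_{kNP})/(\omega_kR_k^{L-1})-r_*}\le\rho,\label{eq:H1}\\
\abs{w_{(k)}^i-R_kw_*^i}\le\chi^2R_k\quad(i\in I\setminus B),\qquad\norm{b_{(k)}}\le C_1R_k/\zeta,\label{eq:H2}\\
\norm{w_{(k)}/R_k-w_*}\le\chi,\label{eq:H3}
\end{gather}
provided that this is true for $k=0$. Let $\mathcal O$ be the set of initial values for which all these inequalities are strict at $k=0$. It is open. By Proposition~\ref{prop:cycle}(i) and the inverse function theorem, the equation
\[
F(x)=R_0^{-L}Y+(\omega_0/R_0)r_*
\]
has a solution $x=w_*+o(1)$ with $x^i=w_*^i$ for $i\notin B$. Then $(R_0x,0)\in\mathcal O$, so $\mathcal O$ is not empty. We now assume \eqref{eq:H1}--\eqref{eq:H3} for the indices $0,\dots,k$ and prove them for $k+1$.

\emph{Step 3: The gradients in cycle $k$.} Let $\theta=(w,b)$ be a point of the polygonal path traversed in cycle $k$. Then $w/R_k=w_{(k)}/R_k+o(1)$ and $\norm b\le2C_1R_k/\zeta$. With $\tilde J=DF(w_{(k)}/R_k)$ we therefore have
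\begin{equation}\label{eq:DPsi}
R_k^{1-L}D_w\Psi(\theta)=\tilde J+o(1),\qquad R_k^{1-L}D_b\Psi(\theta)=o(1),\qquad\norm{\tilde J-J}\le C\chi .
\end{equation}
Let $r_p$ be the value of the scaled residual $\Psi/(\omega_kR_k^{L-1})$ at the beginning of the $p$-th block. By \eqref{eq:H1} and \eqref{eq:DPsi} the scaled residual is bounded by $C$ throughout the cycle. It equals $r_p+o(1)$ at all $N$ points where the gradients of the $p$-th block are evaluated, because only short steps lie between them.

For small $\chi$, Proposition~\ref{prop:cycle}(i) shows that the pre-activations of the linear network in hidden layer $l$ are at least $(C^{-1}-o(1))R_k^l$ on the data. By the last assumption in \eqref{eq:D} and induction over the layers, the pre-activations of the true and the linear network, and their derivatives with respect to $\theta$, differ by at most a polynomial in $R_k$ times $e^{-R_k/C}$. So the two risks and their gradients differ by $o(1)$. For $i\in I$ this gives
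\[
\partial_i\cL(\theta)=2\spro{\partial_i\Psi(\theta),\Psi(\theta)}+2\lambda w^i+o(1).
\]
By \eqref{eq:small} and \eqref{eq:DPsi}, for every step $n$ of the $p$-th block and every $i\in I$,
\begin{equation}\label{eq:grad}
g_n^i=U_k\bigl(\spro{\tilde J_i,r_p}+o(1)\bigr).
\end{equation}
In particular $\abs{g_n^i}\le CU_k$. The same argument applies to the cycles $k'<k$, and
\[
U_{k'}/U_k\le\omega_{k'}/\omega_k\le\varkappa^{k-k'}
\]
by \eqref{eq:small}. Hence $\abs{g_j^i}\le C\varkappa^{n-j}U_k$ for all $n$ in cycle $k$ and all $j\le n$.

\emph{Step 4: The method follows the cycle.} Let $v_p=(u_n^i)_{i\in I}$, where $n$ is the last step of the $p$-th block. Suppose that $\abs{\spro{J_i,r_p}}\ge\eta$. For small $\chi$ the number $x=U_k\spro{\tilde J_i,r_p}$ has the sign of $\spro{J_i,r_p}$ and satisfies $\abs x\ge\eta U_k/2$. By Step~3, condition (S2) applies with this $x$, with $A=2C/\eta$, and with arbitrarily small $\eta'$. Thus
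\begin{equation}\label{eq:v}
v_p^i=\sign\spro{J_i,r_p}+o(1)\qquad\text{whenever }\abs{\spro{J_i,r_p}}\ge\eta .
\end{equation}
Put $r_{P+1}=\Psi(\Theta_{(k+1)NP})/(\omega_{k+1}R_{k+1}^{L-1})$. By \eqref{eq:small} and \eqref{eq:DPsi} we have $r_{p+1}=r_p-(c_p+\zeta a_p)\tilde Jv_p+o(1)$ for all $p\le P$. Hence, for small $\zeta$ and $\chi$,
\[
\norm{r_{p+1}-r_p+c_pJv_p}\le C(\zeta+\chi)+o(1)\le\eta .
\]
So Proposition~\ref{prop:cycle}(iii) applies. It gives \eqref{eq:H1} for $k+1$ and, together with \eqref{eq:v},
\begin{equation}\label{eq:signs}
\abs{\spro{J_i,r_p}}\ge\eta\quad\text{and}\quad v_p^i=s_p^i+o(1)\qquad(p\le P,\ i\notin B).
\end{equation}

\emph{Step 5: The drift.} Let $i\notin B$. By \eqref{eq:signs}, the identity $\sum_pc_ps_p=0$, and the choice of the $a_p$,
\begin{align*}
w_{(k+1)}^i-w_{(k)}^i&=-\omega_k\Bigl(\sum_{p=1}^P(c_p+\zeta a_p)s_p^i+o(1)\Bigr)\\
&=\omega_k(\zeta w_*^i+o(1))=(R_{k+1}-R_k)(w_*^i+o(1)).
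\end{align*}
Also $\norm{b_{(k+1)}-b_{(k)}}\le C_1\omega_k=C_1(R_{k+1}-R_k)/\zeta$. This proves \eqref{eq:H2} for $k+1$.

The coordinates in $B$ are controlled by the residual. Indeed, $x=w_{(k+1)}/R_{k+1}$ satisfies $\norm{x-w_*}\le\chi+o(1)$. From \eqref{eq:H1} and \eqref{eq:H2} for $k+1$ we get $F(x)=o(1)$. Since $F(w_*)=0$, Taylor's formula yields $\norm{J(x-w_*)}\le C\chi^2+o(1)$. The coordinates of $x-w_*$ outside $B$ have modulus at most $\chi^2$, and $(J_i)_{i\in B}$ is a basis. Therefore $\norm{x-w_*}\le C\chi^2+o(1)\le\chi$ for small $\chi$. This is \eqref{eq:H3} for $k+1$, and the induction is complete.

\emph{Step 6: Conclusion.} Fix all parameters. Since $\nu>0$, we may enlarge $n_0$ to make $\sup_n\gamma_n$ as small as desired. Since $w_*\ne0$ and $B\ne I$, it follows from \eqref{eq:H3}, \eqref{eq:grad}, and \eqref{eq:signs} that there is $c'>0$ such that, for all steps $n$ of cycle $k$,
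\[
\norm{\Theta_{n-1}}\ge c'R_k,\qquad\norm{g_n}\ge c'\omega_kR_k^{2L-2},\qquad\norm{\Psi(\Theta_{n-1})}\ge c'\omega_kR_k^{L-1}.
\]
By Step~3 we also have $\cL(\Theta_{n-1})\ge\norm{\Psi(\Theta_{n-1})}^2-1$. The three asserted bounds follow from \eqref{eq:R} and the definition of $\omega_k$.
\end{proof}

\section{The critical exponent for specific GD optimization methods}
\label{sec:specific}

It remains to verify the hypotheses of Theorems~\ref{thm:conv} and~\ref{thm:div} for the optimizers listed in Section~\ref{sec:intro}. Here $C$ depends only on $\beta_1$, $\beta_2$, and $\varepsilon$.

\subsection{Adaptive moment estimation (Adam)}

The bound on the steps in the next lemma is well known, and it is the only place where $\beta_1<\sqrt{\beta_2}$ is essential.

\begin{lemma}[Adam]\label{lem:adam}
Adam, as defined in \eqref{eq:adam} with $\varepsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$, is sign-like. In Setting~\ref{set:dnn}, with learning rates of order $\nu\in(\nu_*,1]$, every Adam process satisfies Setting~\ref{set:ugd}.
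\end{lemma}

\begin{proof}
Put $\beta=\sqrt{\beta_2}$, $\mu_n=\m_n/(1-\beta_1^n)$, $\hat\bbM_n=\bbM_n/(1-\beta_2^n)$, and $D_n^i=\varepsilon+(\hat\bbM_n^i)^{1/2}$. Then $u_n^i=\mu_n^i/D_n^i$. The number $\mu_n^i$ is a convex combination of $g_1^i,\dots,g_n^i$ in which $g_j^i$ has weight at most $\beta_1^{n-j}$. The number $\hat\bbM_n^i$ is a convex combination of the $(g_j^i)^2$ with weights between $(1-\beta_2)\beta_2^{n-j}$ and $\beta_2^{n-j}$. Hence
\begin{equation}\label{eq:den}
\textstyle C^{-1}\bigl(1+\max_{j\le n}\beta^{n-j}\abs{g_j^i}\bigr)\le D_n^i\le C\bigl(1+\sum_{j\le n}\beta^{n-j}\abs{g_j^i}\bigr).
\end{equation}
The lower bound gives $\abs{\mu_n^i}\le CD_n^i\sum_{k\ge0}(\beta_1/\beta)^k$, which is (S1).

For (S2) take $\varkappa=\beta^{-1/2}$. Under the hypotheses of (S2), the triangle inequality and Minkowski's inequality show that both $\abs{\mu_n^i-x}$ and $\abs{(\hat\bbM_n^i)^{1/2}-\abs x}$ are at most
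\begin{equation}\label{eq:relax}
\textstyle\abs x\bigl(N_0^{-1}+(A+1)\sum_{k\ge N_0}\beta^{k/2}\bigr).
\end{equation}
Also $\varepsilon/\abs x\le\varepsilon/N_0$. So $u_n^i-\sign x$ tends to zero uniformly as $N_0\to\infty$.

Finally, the recursion in Setting~\ref{set:ugd} holds with $\mu_0=0$, $\alpha_n=1-\frac{1-\beta_1}{1-\beta_1^n}\in[0,\beta_1]$, $\kappa_n=1$, and $\bbA_n=\operatorname{diag}(1/D_n^i)$. For $\alpha\in(\beta,1)$ the sum in \eqref{eq:den} is at most $(1-\beta/\alpha)^{-1}G_n$. Thus \eqref{eq:den} and (S1) give \eqref{eq:A} for large $K$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:reg} and~\ref{thm:unreg}]
We have $\nu_*=1-\frac1{2L-2}$ for $\lambda>0$ and $\nu_*=1-\frac1{2L-1}$ for $\lambda=0$. By Lemma~\ref{lem:adam}, both items~(i) follow from Theorem~\ref{thm:conv}, and Theorem~\ref{thm:div} applies in both items~(ii). For $\lambda>0$ its first bound gives $\cL(\Theta_n)\ge\lambda\norm{\Theta_n}^2\to\infty$. For $\lambda=0$ the exponent in its second bound is non-negative, and the exponent in its third bound is positive if $\nu<1-\frac1L$.
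\end{proof}

\subsection{RMSprop, Adamax, Nadam, and Nadamax}

Let $\m_n$, $\bbM_n$, $\mu_n$, $\hat\bbM_n$ be as above, and put
\[
\mathbb X_n^i=\max_{j\le n}\beta_2^{n-j}\abs{g_j^i},\qquad\mathcal M_n=\frac{(1-\beta_1)g_n}{1-\beta_1^n}+\frac{\beta_1\m_n}{1-\beta_1^{n+1}} .
\]
With zero initial moments and $\varepsilon>0$, the four methods are $\Theta_n=\Theta_{n-1}-\gamma_nu_n$ with the following directions. We consider them in the stated parameter ranges.
\[
\begin{array}{lll}
\text{RMSprop:}&u_n^i=g_n^i/(\varepsilon+\bbM_n^i)^{1/2},&0<\beta_2<1,\\[2pt]
\text{Adamax:}&u_n^i=\mu_n^i/(\varepsilon+\mathbb X_n^i),&0\le\beta_1<\beta_2<1,\\[2pt]
\text{Nadam:}&u_n^i=\mathcal M_n^i/(\varepsilon+(\hat\bbM_n^i)^{1/2}),&0\le\beta_1<\sqrt{\beta_2}<1,\\[2pt]
\text{Nadamax:}&u_n^i=\mathcal M_n^i/(\varepsilon+\mathbb X_n^i),&0\le\beta_1<\beta_2<1.
\end{array}
\]

\begin{cor}[Further optimizers]
Theorems~\ref{thm:reg} and~\ref{thm:unreg} remain true if Adam is replaced by any of these four methods, in the stated parameter range.
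\end{cor}

\begin{proof}
It suffices to extend Lemma~\ref{lem:adam}. For RMSprop take $\beta_1=0$ and $D_n^i=(\varepsilon+(1-\beta_2^n)\hat\bbM_n^i)^{1/2}$. Then \eqref{eq:den} holds, and (S2) follows from \eqref{eq:relax} because $\beta_2^n\to0$.

For the denominator $D_n^i=\varepsilon+\mathbb X_n^i$ take $\beta=\beta_2$. Then \eqref{eq:den} is immediate. Moreover $\abs{\mathbb X_n^i-\abs x}\le\max_{j\le n}\beta^{n-j}\abs{g_j^i-x}$, and this is bounded by \eqref{eq:relax}.

For the numerator $\mathcal M_n$ we can write $\mathcal M_n=f_n(\kappa_n\mu_n+(1-\kappa_n)g_n)$ with $\kappa_n\in[0,1]$ and
\[
f_n=\frac{1-\beta_1}{1-\beta_1^n}+\frac{\beta_1(1-\beta_1^n)}{1-\beta_1^{n+1}}\in[1-\beta_1,2],\qquad f_n\to1 .
\]
The estimates for $\mu_n^i$ in the proof of Lemma~\ref{lem:adam} also hold for $g_n^i$, and hence for their convex combinations. Absorbing $f_n$ into $\bbA_n$, that proof applies in all four cases.
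\end{proof}

\end{document}
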